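# A local limit theorem for finite-population U-statistics of rank at least seven

Claude

*Autonomous unpublished manuscript*

Let $U$ be a U-statistic of degree 2 with a bounded integer kernel and variance $\sigma^2$, based on a simple random sample or a Bernoulli sample whose sampling fraction is bounded away from 1. Assume that the canonical part of the kernel keeps a fixed mean-square distance from all kernels of rank at most six. We show that the point probabilities of $U$ are $O(1/\sigma)$, and we determine them up to $o(1/\sigma)$: after passing to a subsequence, one of three formulae applies. Nothing is assumed about the linear part or about the kernel modulo primes. The formulae combine a Gaussian chaos with a singular series. Both results fail for kernels of rank six. When the linear part dominates, a value within $O(\sigma)$ of the mean has probability of order $1/\sigma$ exactly when no congruence obstructs it. In particular, the two-sided estimate of Kwan, Sah, Sauermann and Sawhney for Ramsey graphs holds for all graphs satisfying the rank condition.

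*Keywords:* circle method; finite population; local limit theorem; sampling without replacement; singular series; U-statistic

## 1. Introduction and results

Consider a population $\{1,\dots,n\}$, $n\ge4$, and a kernel given by a symmetric integer matrix $A=(a_{uv})$ with zero diagonal. Fix $1\le N<n$ and put $p=N/n$, $q=1-p$. We allow two sampling designs.

- **(S)** The sample is a uniformly distributed subset of size $N$.
- **(B)** Units are included independently with probability $p$. Here $N$ need not be an integer.

Let $\xi_v$ be the indicator that $v$ is sampled. Our subject is the point probabilities of
$$U=\sum_{u<v}a_{uv}\xi_u\xi_v .$$
If $A$ is the adjacency matrix of a graph, then $U$ counts the edges induced by the sample.

Write $\mu=\mathrm EU$ and $\sigma^2=\operatorname{Var}U$. Let $\bar a$ be the mean of the off-diagonal entries of $A$, and put
$$\bar a_v=\frac1{n-2}\sum_{u\ne v}(a_{uv}-\bar a),\qquad \psi_{uv}=a_{uv}-\bar a-\bar a_u-\bar a_v\quad(u\neq v),\qquad\psi_{vv}=0 .$$
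The canonical kernel $\Psi=(\psi_{uv})$ has zero row sums. Hoeffding's decomposition into uncorrelated parts reads
$$U=\mu+L+Q,\qquad L=\sum_vg_1(v)(\xi_v-p),\qquad Q=\sum_{u<v}g_2(u,v)(\xi_u-p)(\xi_v-p).\tag{1.1}$$
In design (S), $g_1(v)=(N-1)\bar a_v$ and $g_2=\Psi$. In design (B), $g_1(v)=p\sum_ua_{uv}$ and $g_2=A$.

Refined approximations for U-statistics usually draw their smoothness from $L$. Under a Cramér condition on the linear part, Bloznelis and Götze (2000) obtained a finite-population Edgeworth expansion with remainder $O(N^{-1})$. For independent observations and non-reducible kernels, Götze and Bloznelis (2021) reached $o(N^{-1})$. Neither bound resolves point probabilities, which are typically of order $N^{-3/2}$. Bentkus and Götze (1999) used $Q$ instead, and bounded concentration functions by $O(N^{-1})$ when nine eigenvalues are non-zero. Local limit theorems are known for particular statistics; see Thorburn (1977) for the Wilcoxon statistic and Balister *et al.* (2025) for design (S) in a dense random graph.

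The closest earlier result is due to Kwan *et al.* (2023), who used it to prove the Erdős–McKay conjecture. It concerns Ramsey graphs, that is, graphs whose cliques and independent sets have size $O(\ln n)$, and $p$ bounded away from 0 and 1. In design (B) they showed that $\mathrm P\{U=k\}$ is $O(n^{-3/2})$, and is of this order for $k=\mu+O(n^{3/2})$. In design (S) they obtained the upper bound $O(n^{-1})$. They also noted that the normal local limit theorem can fail because of a periodic factor, a phenomenon met earlier by Sah and Sawhney (2022).

We shall give an asymptotic formula under a single structural assumption, and show that the rank in this assumption is the least possible. Fix $0<\delta<1$ and assume throughout that
$$|a_{uv}|\le\delta^{-1},\qquad q\ge\delta .\tag{1.2}$$
For a symmetric matrix $\Gamma$, let $\tau_r(\Gamma)$ be the sum of its squared eigenvalues with the $r-1$ largest terms omitted. This is the squared Frobenius distance from $\Gamma$ to the matrices of rank less than $r$. The rank condition is
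$$\tau_r(\Psi/n)\ge\delta .\tag{$\mathrm R_r$}$$
It holds for kernels with $r$ eigenvalues of order $n$, and also for dense pseudo-random kernels, which have none.

**Theorem 1.1.** *Assume (1.2). There is a constant $C$, depending only on $\delta$, such that*
$$\sup_k\mathrm P\{U=k\}\le C/\sigma\quad\text{under }(\mathrm R_7),\qquad\qquad\sup_k\mathrm P\{U=k\}\le C/N\quad\text{under }(\mathrm R_5).$$

By Chebyshev's inequality the first bound always has the correct order.

Now consider a sequence of populations, kernels and sample sizes with $N\to\infty$, and with $\delta$ and the design fixed. Let $\|\cdot\|$ denote distance to the nearest integer and let $V_1,\dots,V_n$ be a uniformly random ordering of the population. For $b\in\mathbb R^n$ put
$$\partial_ib=b(V_{2i-1})-b(V_{2i})\ \text{ in design (S)},\qquad\partial_ib=b(V_i)\ \text{ in design (B)},$$
and define
$$D[b]=N\,\mathrm E\|\partial_1b\|^2,\qquad D(t)=D[tg_1].$$
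Thus $D(1/h)$ measures how far the linear part is from a lattice of span $h$. We distinguish three types of sequence.

- **Type I.** $\sigma/N$ is bounded.
- **Type II.** $\sigma/N\to\infty$, and $D(s/N)\to\infty$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$.
- **Type III.** $\sigma/N\to\infty$, and for some $h\asymp N$ we have $D(1/h)=O(1)$, while $D(s/h)\to\infty$ uniformly on compact subsets of $\mathbb R\setminus\mathbb Z$.

By Lemma 2.2, every sequence has a subsequence of one of these types. For types I and III the same lemma provides a representation
$$g_1(v)=\gamma+hl_v+\eta_v,\qquad l_v\in\mathbb Z,\qquad p\sum_v\eta_v^2=O(N^2),\tag{1.3}$$
in which the term $hl_v$ is absent for type I. It also provides a set $\mathcal E$ of exceptional units such that
$$\max_{v\notin\mathcal E}|\eta_v|=o(N),\qquad|\mathcal E|=o(n),\qquad\text{and, for type III,}\quad p|\mathcal E|=o(\sigma^2/N^2).\tag{1.4}$$
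We require $\sum_{v\notin\mathcal E}\eta_v=0$ in design (S) and $\gamma=0$ in design (B). Any such representation may be used. With $\mu_0=\mu-hp\sum l_v$ it gives
$$U=\mu_0+hK+J+R,$$
$$K=\sum_vl_v\xi_v,\qquad J=\sum_{v\in\mathcal E}\eta_v(\xi_v-p),\qquad R=\sum_{v\notin\mathcal E}\eta_v(\xi_v-p)+Q.$$

A star will indicate that the variables $\xi_v-p$ have been replaced by independent $\mathcal N(0,pq)$ variables. Put $\sigma_*^2=\operatorname{Var}L^*$. Let $f$ be the density of $R^*$, and let $f(\cdot\mid x)$ be its conditional density given $L^*=\sigma_*x$. We use their continuous versions, and write $\varphi$ for the standard normal density.

For integers $k$ and $M\ge1$, with $x=(k-\mu)/\sigma$ and congruences taken modulo $M$, define
$$\pi_M(k)=M\,\mathrm E\big[I\{U\equiv k\}\,f(k-\mu-J)\big]\qquad\text{(type I)},\tag{1.5}$$
$$\pi_M(k)=\frac{\varphi(x)}{\sigma}\,M\,\mathrm P\{U\equiv k\}\qquad\text{(type II)},\tag{1.6}$$
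$$\pi_M(k)=\frac{h\varphi(x)}\sigma\sum_{j\in\mathbb Z}M^2\,\mathrm E\big[I\{U\equiv k,\ K\equiv j\}\,f(k-\mu_0-hj-J\mid x)\big]\qquad\text{(type III)}.\tag{1.7}$$

**Theorem 1.2.** *Consider a sequence of type I, II or III with $N\to\infty$ which satisfies (1.2) and $(\mathrm R_7)$. As $M$ runs through the factorials $1!,2!,3!,\dots$,*
$$\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \sigma\sup_{k\in\mathbb Z}\big|\mathrm P\{U=k\}-\pi_M(k)\big|=0 .$$
*For type I it suffices to assume $(\mathrm R_5)$.*

Apart from Gaussian densities, $\pi_M$ involves only residues to a fixed modulus and the linear statistic $J$, which vanishes if $\mathcal E$ is empty. The quantity
$$\mathfrak S_M(k)=M\,\mathrm P\{U\equiv k\bmod M\}$$
plays the part of the truncated singular series of Hardy and Littlewood. In (1.7) every lattice value $j$ of the linear part carries its own singular series. We obtain the following local–global principle.

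**Corollary 1.3.** *Assume (1.2), $(\mathrm R_7)$ and $\sigma/N\to\infty$. Let $k$ be a sequence of integers with $k=\mu+O(\sigma)$. Then*
$$\liminf_{N\to\infty}\sigma\,\mathrm P\{U=k\}>0\qquad\text{if and only if}\qquad\inf_{M\ge1}\ \liminf_{N\to\infty}\mathfrak S_M(k)>0 .$$

For graphs in design (B), with $p$ bounded away from 0 and 1, the congruences never obstruct.

**Corollary 1.4.** *Let $A$ be the adjacency matrix of a graph with $e$ edges which satisfies $(\mathrm R_7)$. Consider design (B) with $\delta\le p\le1-\delta$. For every $T>0$ and $n\ge n_0(\delta,T)$,*
$$c(\delta,T)\,n^{-3/2}\le\mathrm P\{U=k\}\le C(\delta)\,n^{-3/2}\qquad\text{for all integers }k\text{ with }|k-p^2e|\le Tn^{3/2},$$
*where $c(\delta,T)>0$. In particular, every integer in $[\delta^2e,(1-\delta)^2e]$ is the number of edges of an induced subgraph.*

The ranks in Theorems 1.1 and 1.2 cannot be lowered.

**Theorem 1.5.** *Let $\delta=1/50$ and $p=1/2$. In either design there are two sequences satisfying (1.2) for which $\sigma\mathrm P\{U=0\}\ge c\ln N$, with $c>0$. The first satisfies $(\mathrm R_6)$ and $\sigma\asymp N^{3/2}$. The second satisfies $(\mathrm R_4)$ and $\sigma\asymp N$. The conclusion of Theorem 1.2 fails for both.*

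Five is the classical number of variables in the circle method for quadratic forms. Fixing the linear part restricts $Q$ to a hyperplane, which can lower its rank by two.

The adjacency matrix of a Ramsey graph is at Frobenius distance of order $n$ from all matrices of any fixed rank (Kwan *et al.* 2023, Lemma 10.1). Corollary 1.4 therefore contains their two-sided estimate, and it extends that estimate even to blow-ups of a fixed graph that satisfy $(\mathrm R_7)$. Theorem 1.1 sharpens their bound $O(n^{-1})$ for design (S) to $O(1/\sigma)$, and Theorem 1.2 replaces orders of magnitude by asymptotics. Theorems 1.1 and 1.2 need no lower bound on $p$. They do not cover unbounded, non-integer or sparse kernels, and Theorem 1.2 gives no rate.

Section 2 discusses the rank condition and the three types. Section 3 proves the results above, using an independence property established in Section 4. Section 5 contains auxiliary estimates.

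## 2. Rank and lattice conditions

Positive constants $c,C$ depend only on $\delta$, and $X\ll Y$ means $|X|\le CY$. Constants $c',C'$ may also depend on the sequence and on parameters held fixed as $N\to\infty$. The vector of ones is $\mathbf 1$.

If $\lambda_j$ are the eigenvalues of $\Gamma$, then choosing $r$ distinct indices one at a time shows that
$$r!\sum_{j_1<\dots<j_r}\lambda_{j_1}^2\cdots\lambda_{j_r}^2\ge\tau_r(\Gamma)^r.\tag{2.1}$$

**Lemma 2.1.** *Assume $(\mathrm R_r)$ for some $r\le7$, and let $n$ be large.*

*(a) If $u_i,u_i',v_i,v_i'$, $1\le i\le r$, are sampled without replacement, then the $r\times r$ matrix with entries $a_{u_iv_j}-a_{u_i'v_j}-a_{u_iv_j'}+a_{u_i'v_j'}$ is non-singular with probability at least $c$.*

*(b) In both designs $\tau_r(g_2/n)\ge\delta/2$.*

*Proof.* For distinct units we may replace $A$ by $\Psi$ in (a). We may then sample with replacement, at a cost $O(1/n)$. Write $\psi_{uv}=\sum_j\lambda_je_j(u)e_j(v)$, where the $\lambda_j$ are the non-zero eigenvalues of $\Psi/n$, and the $e_j$ are centred and orthonormal for the uniform law.

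The functions $2^{-1/2}(e_j(u)-e_j(u'))$ are again orthonormal. Determinants formed from different $r$-sets of them are orthogonal and have squared norm $r!$. By the Cauchy–Binet formula and (2.1), our determinant has second moment
$$4^r(r!)^2\sum_{j_1<\dots<j_r}\lambda_{j_1}^2\cdots\lambda_{j_r}^2\ge\delta^r .$$
Since the determinant is bounded, (a) follows.

Let $\Pi$ be the projection onto $\mathbf 1^\perp$. The matrix $\Psi-\Pi A\Pi=\Pi\operatorname{diag}(\bar a+2\bar a_v)\Pi$ has Frobenius norm $\ll\sqrt n$, and $\tau_r(A)\ge\tau_r(\Pi A\Pi)$. This gives (b). □

Because the rows of $\Psi$ sum to zero, two variables $\psi_{V_iV_j}$ have correlation $-1/(n-2)$ if they share one index, and $2/((n-2)(n-3))$ if they share none (cf. Bloznelis and Götze 2000, Section 5). Hence, for any set $\mathcal I$ of pairs,
$$\mathrm E\Big(\sum_{\{i,j\}\in\mathcal I}\psi_{V_iV_j}\Big)^2\ll|\mathcal I| .\tag{2.2}$$
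Thus $\operatorname{Var}Q\ll N^2$ in design (S). In design (B) the same bound is immediate.

We have $\sigma_*^2=pq\sum g_1(v)^2$, and $\operatorname{Var}L$ equals $\sigma_*^2\,n/(n-1)$ or $\sigma_*^2$, according to the design. Since $g_1(v)\ll N$,
$$\sigma_*\le\sigma\ll\sigma_*+N\ll N^{3/2},\qquad\text{and}\qquad\sigma_*/\sigma\to1\ \text{ if }\ \sigma/N\to\infty .\tag{2.3}$$
The definition of $D$ gives
$$D[b+b']^{1/2}\le D[b]^{1/2}+D[b']^{1/2},\qquad D[b]\ll p\sum_vb(v)^2,\tag{2.4}$$
$$D(t)\asymp\sigma_*^2t^2\quad\text{for }|t|\le c/N .\tag{2.5}$$

**Lemma 2.2.** *Every sequence with $N\to\infty$ has a subsequence of type I, II or III. For types I and III there is a representation satisfying (1.3), (1.4) and the stated centring.*

*Proof.* For the first claim we may assume $\sigma/N\to\infty$. Attach to each subsequence the set of limits of those convergent sequences $s_N$ for which $D(s_N/N)$ is bounded along it. This set is a group by (2.4). It does not meet $(0,c)$, by (2.3) and (2.5). Passing to a further subsequence can only enlarge it.

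If the group is trivial for every subsequence, we have type II. Otherwise it equals $s\mathbb Z$ for some subsequence and some $s\ge c$. It can be enlarged only finitely often, so we may assume it is maximal. Taking $h=N/s_N$, where $s_N\to s$ is as above, gives type III.

For type I take $\eta=g_1$ and $\gamma=0$. For type III let $l_v$ be the integer nearest to $(g_1(v)-\gamma)/h$. Here $\gamma=0$ in design (B). In design (S) we take $\gamma=g_1(u)$, choosing $u$ by averaging so that $p\sum\eta_v^2\le h^2D(1/h)$. Then (1.3) holds.

Put $\mathcal E=\{v:|\eta_v|>\varepsilon N\}$, with $\varepsilon=N^{-1/4}$ for type I and $\varepsilon=(N/\sigma)^{1/2}$ for type III. Then $p|\mathcal E|=O(\varepsilon^{-2})$, which gives (1.4). In design (S), finally, transfer the mean of $\eta$ outside $\mathcal E$ to $\gamma$. This mean is $O(\sqrt N)$, so (1.3) and (1.4) are preserved. □

## 3. Proofs

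We follow the plan of the circle method (see Vaughan 1997). The starting point is an exact form of Weyl differencing, related to the symmetrization of Götze (1979) and Bentkus and Götze (1999), in which we keep the linear part.

It yields two bounds for the characteristic function. The first uses $Q$ and shows that the function is small away from rationals with small denominators. The second uses $L$ and shows that, near such a rational, it is large only on a short set. Interpolating between them proves Theorem 1.1 and leaves boundedly many peaks of width $O(1/\sigma)$. On each peak an arithmetic factor separates from a Gaussian one, by Proposition 4.1. Summing over the peaks gives Theorem 1.2.

### 3.1. Notation

We may assume that $N$ is large, since otherwise Theorem 1.1 is trivial by (2.3). Write $\mathrm e\{y\}=\exp\{2\pi\mathrm iy\}$ and
$$\hat F(t)=\mathrm E\,\mathrm e\{tU\},\qquad H(t)=\min_{d\in\mathbb N}\max\{d,\,N\|dt\|\},\qquad m=\lfloor\delta^2N/8\rfloor .$$
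Dirichlet's approximation theorem gives $1\le H(t)\le\sqrt N$. For a vector, $\|\cdot\|$ denotes Euclidean distance to the integer lattice. We shall use $|\cos\pi y|\le\exp\{-4\|y\|^2\}$.

Let $\xi'$ be an independent copy of $\xi$. Put $z=\xi+\xi'$, and let $n_j$ be the number of units with $z_v=j$. List first the units with $z_v=1$, then those with $z_v=2$, then those with $z_v=0$, each group in random order. This list is a uniformly random ordering, independent of $(n_0,n_1,n_2)$, and we take it as $V_1,\dots,V_n$.

Put $n_*=n_1/2$ in design (S) and $n_*=n_1$ in design (B). Since $\mathrm En_1=2Nq$ and $\mathrm En_0=nq^2$, Chernoff's bounds for binomial and hypergeometric laws (Hoeffding 1963) give
$$\mathrm P(\mathcal G^c)\ll e^{-cN},\qquad\mathcal G=\{n_1\ge3m,\ n_0\ge m,\ n_1+2n_2\le4N\}.$$

### 3.2. Proof of Theorem 1.1

By Fourier inversion it suffices to show
$$\int_0^1|\hat F(t)|^{9/10}\,\mathrm dt\ll\begin{cases}1/\sigma&\text{under }(\mathrm R_7),\\1/N&\text{under }(\mathrm R_5).\end{cases}\tag{3.1}$$

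*Step 1: Symmetrization.* Every real polynomial $W$ of degree at most 2 satisfies
$$|\mathrm E\,\mathrm e\{W(\xi)\}|^2=\mathrm E\prod_{i\le n_*}\cos\big(2\pi\,\partial_i\nabla W(z/2)\big).\tag{3.2}$$
Indeed, $W(\xi)-W(\xi')=\langle\xi-\xi',\nabla W(z/2)\rangle$. Given $z$, the vector $\xi-\xi'$ is supported on $\{v:z_v=1\}$. In design (B) its entries there are independent fair signs. In design (S) they form a uniformly chosen balanced sign vector. That law is obtained by giving opposite signs to $V_{2i-1}$ and $V_{2i}$, independently for different $i$. Averaging over the signs gives (3.2).

*Step 2: A bound from the quadratic part.* Under $(\mathrm R_r)$, $r\le 7$, we show that
$$|\mathrm E\,\mathrm e\{tU+\langle\theta,\xi\rangle\}|\ll H(t)^{-r/2}\qquad\text{for all }t\in\mathbb R,\ \theta\in\mathbb R^n .\tag{3.3}$$
Put $w=tAz+2\theta$. In both designs, (3.2) bounds the square of the left-hand side by
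$$\mathrm P(\mathcal G^c)+\mathrm E\,I_{\mathcal G}\exp\Big\{-2\sum_{i\le m}\|w(V_{2i-1})-w(V_{2i})\|^2\Big\}.$$

On $\mathcal G$, for $j\le m$, position $2m+j$ of the list carries $z=1$ and position $n+1-j$ carries $z=0$. Let $\zeta_1,\dots,\zeta_m$ be new independent fair $0$–$1$ variables, and exchange the units in these two positions when $\zeta_j=1$. The law of the list is unchanged. The sum in the exponent becomes $\|\vartheta+tB\zeta\|^2$, where $\vartheta$ does not depend on $\zeta$. The entry $B_{ij}$ is the double difference of $A$ over the pairs $(V_{2i-1},V_{2i})$ and $(V_{n+1-j},V_{2m+j})$.

Cut $B$ into $m_1^2$ blocks of size $r\times r$, where $m_1=\lfloor m/r\rfloor$, ignoring any remainder. By Lemma 2.1 the expected number of non-singular blocks is at least $cm_1^2$. This number depends on $4m$ positions of the list, and a transposition changes it by at most $2m_1$. By the Azuma–Hoeffding inequality it exceeds half its mean, except with probability $e^{-cN}$.

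Fix such a list. There are $m_2\ge cN$ groups of $r$ rows, each containing at least $cN$ non-singular blocks. The entries are bounded integers, so in each of these groups some non-singular block $B_0$ occurs $m_3\ge cN$ times.

Apply Hölder's inequality to the $m_2$ groups. Within one group, condition on the $\zeta_j$ outside the copies of $B_0$. We obtain
$$\mathrm E_\zeta\exp\{-2\|\vartheta+tB\zeta\|^2\}\le\sup_{B_0,\,m_3,\,\vartheta'}\mathrm E\exp\{-2m_2\|\vartheta'+tB_0Y\|^2\},\tag{3.4}$$
where $Y$ has $r$ independent $\operatorname{Bin}(m_3,1/2)$ coordinates. As $B_0$ is bounded and injective,
$$\mathrm P\{B_0Y=y\}\ll N^{-r/2}\exp\{-c|y-B_0\mathrm EY|^2/N\},\qquad y\in\mathbb Z^r .$$
With this bound the sum over $y$ factorizes, and Lemma 5.1 shows that (3.4) is $\ll H(t)^{-r}$. Since $e^{-cN}\ll H(t)^{-r}$, we have proved (3.3).

*Step 3: A bound from the linear part.* Suppose that
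$$t=(a+s)/d,\qquad a,d\in\mathbb Z,\qquad1\le d\le H,\qquad|s|\le H/N .\tag{3.5}$$
We show that
$$|\hat F(t)|\ll\big(1+D(2s)/H^2\big)^{-40}.\tag{3.6}$$
Write $D=D(2s)$; we may assume $D\ge H^2$. Define $\rho_i$ by $\partial_i(Az)=2\partial_ig_1+\rho_i$. Since $\partial_i(pA\mathbf 1)=\partial_ig_1+O(1)$, Lemma 5.3 gives
$$\mathrm E\,I_{\mathcal G}\Big(\sum_{i\le m}\rho_i^2\Big)^{80}\ll N^{160}.$$
The numbers $\partial_i(Az)$ are integers. Therefore
$$d^2\|t\,\partial_i(Az)\|^2\ge\|s\,\partial_i(Az)\|^2\ge\tfrac12\|2s\,\partial_ig_1\|^2-s^2\rho_i^2 .$$
By Lemma 5.2 and Markov's inequality, $\mathcal G$ holds and $\sum_{i\le m}\|t\,\partial_i(Az)\|^2\ge cD/H^2$, except with probability
$$\ll e^{-cN}+e^{-cD}+(s^2N^2/D)^{80}.$$
As $D\le N$, identity (3.2) gives $|\hat F(t)|^2\ll(H^2/D)^{80}$. This is (3.6).

*Step 4: Integration.* Let $\mathcal I$ be a closed interval of length $c/N$, and let $s_0$ minimize $D(2s)$ on it. By (2.4) and (2.5),
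$$4D(2s)\ge D(2s-2s_0)\ge c\sigma_*^2(s-s_0)^2\qquad\text{for }s\in\mathcal I.$$
Hence, by (2.3),
$$\int_{\mathcal I}\frac{\mathrm ds}{1+D(2s)/H^2}\ll\min\Big\{\frac1N,\frac H{\sigma_*}\Big\}\ll\frac H\sigma .$$

For $H=1,2,4,\dots$ let $\mathcal M_H=\{t\in[0,1]:H/2<H(t)\le H\}$. Its points have the form (3.5) with $0\le a\le d$. Under $(\mathrm R_7)$, write $9/10=7/8+1/40$ and apply (3.3) and (3.6) to the respective powers of $|\hat F|$. This gives
$$\int_{\mathcal M_H}|\hat F|^{9/10}\ll H^{-49/16}\sum_{d\le H}\frac{d+1}d\int_{|s|\le H/N}\frac{\mathrm ds}{1+D(2s)/H^2}\ll\frac{H^{-1/16}}\sigma .$$
Under $(\mathrm R_5)$ the integrand is $\ll H^{-9/4}$, and $\mathcal M_H$ has measure $\ll H^2/N$. Summing over $H$ proves (3.1). □

### 3.3. Proof of Theorem 1.2

*Step 1: Location of the peaks.* Fix $\varepsilon>0$ and let $\mathcal T=\{t\in\mathbb R/\mathbb Z:|\hat F(t)|>\varepsilon\}$. By (3.1),
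$$\sigma\int_{\mathcal T^c}|\hat F|\le C'\varepsilon^{1/10},\tag{3.7}$$
with $C'$ independent of $\varepsilon$. By (3.3), each $t\in\mathcal T$ has the form (3.5) with $H$ depending only on $\varepsilon$ and $\delta$. By (3.6), $D(2s)$ is then bounded.

For type II this forces $sN\to0$, and so $s=O(1/\sigma)$ by (2.5). For type III it forces $2sh=j+o(1)$ for a bounded integer $j$. Then $D(2s-j/h)$ is bounded by (2.4), and $2s=j/h+O(1/\sigma)$ by (2.5). These statements are uniform on $\mathcal T$.

Let $M$ be any factorial divisible by $2d$ for all $d\le H$. If $T$ is large, then for all large $N$ the set $\mathcal T$ is covered by the disjoint intervals
$$\frac aM+\frac yN\quad\text{(I)},\qquad\frac aM+\frac y\sigma\quad\text{(II)},\qquad\frac aM+\frac b{Mh}+\frac y\sigma\quad\text{(III)},\qquad|y|\le T .$$
Here $a$ and $b$ are integers with $0\le a<M$ and $|b|\le T$. By (3.7), we may restrict
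$$\mathrm P\{U=k\}=\int_0^1\mathrm E\,\mathrm e\{t(U-k)\}\,\mathrm dt$$
to these intervals, with error at most $C'\varepsilon^{1/10}/\sigma$.

*Step 2: Type III.* On the interval indexed by $(a,b)$,
$$\mathrm e\{t(U-k)\}=\chi_{a,b}\ \mathrm e\Big\{\frac{bR}{Mh}+y\frac{U-\mu}\sigma\Big\}\,\mathrm e\{-yx\},\qquad\chi_{a,b}=\mathrm e\Big\{\frac{a(U-k)}M+\frac{b(\mu_0+hK+J-k)}{Mh}\Big\}.$$
The integer $k$ enters only through non-random factors of modulus one. Also $(U-\mu)/\sigma-L/\sigma_*\to0$ in probability.

By (1.3), (1.4) and $g_1\ll N$, Proposition 4.1 applies to $\Lambda=bR/(Mh)+yL/\sigma_*$. By bounded convergence in $y$, the interval contributes
$$\frac{\mathrm E\chi_{a,b}}\sigma\int_{-T}^T\mathrm e\{-yx\}\,\mathrm E\,\mathrm e\Big\{\frac{bR^*}{Mh}+\frac{yL^*}{\sigma_*}\Big\}\,\mathrm dy+o(1/\sigma),$$
uniformly in $k$.

By Lemma 5.4(a) and (b), we may first extend these integrals to $\mathbb R$ and then extend the sum over $b$ to $\mathbb Z$. The resulting error, multiplied by $\sigma$, tends to zero as $T\to\infty$, uniformly in $k$ and in large $N$. With $\hat f(t\mid x)=\int\mathrm e\{tw\}f(w\mid x)\,\mathrm dw$, the complete sum is
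$$\frac{\varphi(x)}\sigma\sum_{a=0}^{M-1}\sum_{b\in\mathbb Z}\mathrm E\chi_{a,b}\ \hat f\Big(\frac b{Mh}\Bigm|x\Big).\tag{3.8}$$

Summation over $a$ produces $M\,I\{U\equiv k\}$. By Poisson's formula, summation over $b$ produces
$$Mh\sum_{l\in\mathbb Z}f\big(k-\mu_0-h(K+Ml)-J\mid x\big).$$
Thus (3.8) equals (1.7).

*Step 3: Types I and II.* For type II apply Proposition 4.1 with $\chi=\mathrm e\{aU/M\}$, $\Lambda=yL/\sigma_*$ and $\mathcal E=\varnothing$. The complete integral in $y$ equals $\varphi(x)$, and the sum over $a$ gives (1.6).

For type I apply it with $\chi=\mathrm e\{aU/M+yJ/N\}$ and $\Lambda=yR/N$. Lemma 5.4(a) allows us to complete the integral, and Fourier inversion gives (1.5).

In each case, letting $N\to\infty$ and then $T\to\infty$ yields
$$\limsup_{N\to\infty}\sigma\sup_k|\mathrm P\{U=k\}-\pi_M(k)|\le C'\varepsilon^{1/10}$$
for all sufficiently large factorials $M$. □

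### 3.4. Proof of Corollary 1.3

*Necessity.* Suppose that $\sigma\mathrm P\{U=k\}\ge c_0>0$. Let $t_1,\dots,t_s$ be a maximal $\varepsilon/(4\pi\sigma)$-separated subset of $\mathcal T$. The function $|\hat F|$ has Lipschitz constant $2\pi\sigma$, so (3.1) gives $s\ll\varepsilon^{-2}$.

Let $l$ be an integer with $|l|\le\sigma$ and $\|t_il\|\le\varepsilon$ for all $i$. Then $\|tl\|\le2\varepsilon$ on $\mathcal T$. By (3.1),
$$\sigma|\mathrm P\{U=k+l\}-\mathrm P\{U=k\}|\le C\varepsilon^{1/10}\le c_0/2,$$
provided that $\varepsilon$ is small. By the pigeonhole principle, at least $\lceil1/\varepsilon\rceil^{-s}\sigma/M$ such integers $l$ are divisible by $M$. Hence $\mathfrak S_M(k)\ge\lceil1/\varepsilon\rceil^{-s}c_0/2$ for every $M$.

*Sufficiency.* Let $c_0>0$ be the infimum in the statement. By Lemma 2.2 it is enough to treat types II and III. Type II is immediate from Theorem 1.2 and (1.6).

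For type III put $w=(1-|J|/(Th))_+$ and
$$S_M(j)=M^2\,\mathrm E\big[wI\{U\equiv k,\ K\equiv j\}\big]=\sum_{\alpha,\beta}\mathrm E\big[w\,\mathrm e\{\alpha(U-k)+\beta(K-j)\}\big],$$
where $\alpha,\beta\in\{0,1/M,\dots,(M-1)/M\}$. The triangle function is a characteristic function, so $w$ is an average of the variables $\mathrm e\{yJ/h\}$ over a fixed law of $y$. If $\alpha$ has denominator $d$ in lowest terms and $N\ge d^2$, then $H(\alpha)=d$. By (3.3), the term $(\alpha,\beta)$ is therefore $\ll d^{-7/2}$.

This term tends to zero unless $2d\beta\in\mathbb Z$. To see this, fix $y$ and put $\theta_v=\beta l_v+y\eta_vI\{v\in\mathcal E\}/h$. For $W=\alpha U+\langle\theta,\xi\rangle$, the $i$th factor in (3.2) has modulus at most $\exp\{-4d^{-2}\|2d\,\partial_i\theta\|^2\}$. If $2d\beta\notin\mathbb Z$, then (1.3) and (2.4) give
$$D[2d\theta]^{1/2}\ge D(2d\beta/h)^{1/2}-O(1)\to\infty .$$
Lemma 5.2 and bounded convergence in $y$ prove the claim.

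At most $2d^2$ terms remain for each $d$, and $\sum d^{-3/2}<\infty$. We can therefore fix a factorial $M$, independent of $T$, such that every larger factorial $M'$ satisfies
$$\limsup_{N\to\infty}\sup_j|S_{M'}(j)-S_M(j)|\le c_0/4 .$$
Since $\mathrm E|J|=O(h)$, we can next fix $T$ so that $M\,\mathrm E(1-w)\le c_0/4$. The average of $S_M(j)$ over a period is then at least $3c_0/4-o(1)$. Consequently $S_{M'}(j)\ge c_0/2-o(1)$ on a whole residue class modulo $M$.

By Lemma 5.4(c), $hf(\cdot\mid x)\ge c'$ on an interval of length $(M+2T)h$. Choose $j$ in that residue class so that $k-\mu_0-hj+[-Th,Th]$ lies in this interval. Keeping only this $j$ in (1.7) gives
$$\sigma\pi_{M'}(k)\ge c'\varphi(x)S_{M'}(j).$$
Here $c'$ does not depend on $M'$, and $x$ is bounded. Let $M'\to\infty$ and apply Theorem 1.2. □

### 3.5. Proof of Corollary 1.4

Lemma 2.1(b) gives $e\ge cn^2$, so $\sigma\asymp n^{3/2}$. The upper bound is Theorem 1.1, and the last assertion follows from the lower bound on taking $p=(k/e)^{1/2}$. For the lower bound it suffices to show that every sequence has a subsequence satisfying the congruence condition of Corollary 1.3.

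Call two vertices twins if their transposition is an automorphism. This is an equivalence relation. We may assume that the number of twin classes either tends to infinity or is constant.

*Case 1: The number of classes tends to infinity.* Fix a fraction $a/d$ in lowest terms, $d\ge2$, and a prime $\mathfrak p$ dividing $d$. Choose disjoint vertex sets $I,I'$ of the largest common size $s$ for which the submatrix $A_{II'}$ is invertible modulo $\mathfrak p$.

For distinct $u,v\notin I\cup I'$, maximality gives $a_{uv}\equiv A_{uI'}A_{II'}^{-1}A_{Iv}$ modulo $\mathfrak p$. Thus two outside vertices with the same neighbours in $I\cup I'$ are twins. There are at most $2s+4^s$ classes, and so $s\to\infty$.

Condition on $z$ outside $I'$. The number $\nu$ of $v\in I$ with $z_v=1$ tends to infinity in probability. The corresponding rows of $A_{II'}$ are independent modulo $\mathfrak p$. Hence the vector formed by these $\nu$ numbers $(Az)_v$ takes any given value modulo $\mathfrak p$ with probability at most $(1-c)^\nu$.

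For fixed $j$, the probability that at most $j$ of its coordinates are non-zero is thus at most $(\nu\mathfrak p)^j(1-c)^\nu$, which tends to zero. Each non-zero coordinate contributes a factor of modulus at most $\cos(\pi/d)$ to (3.2). Therefore $\hat F(a/d)\to0$, and $\mathfrak S_M(k)\to1$ for every $M$.

*Case 2: The number of classes is constant.* We may assume that the adjacency pattern of the classes is fixed, and that each class size is constant or tends to infinity. Condition on the sample in the bounded classes. The sample counts $Y_i$ in the other classes are independent and asymptotically uniform modulo every integer. Moreover,
$$U=\sum_{i<j}b_{ij}Y_iY_j+\sum_ib_{ii}\binom{Y_i}2+\text{an affine function with integer coefficients},$$
where $(b_{ij})$ is a fixed symmetric $0$–$1$ matrix. Its rank is at least 7, by Lemma 2.1(b).

By the Chinese remainder theorem it suffices to take $Y$ uniform and to bound $\mathfrak p^j\mathrm P\{U\equiv k\bmod\mathfrak p^j\}$ from below, uniformly in $j$ and $k$, by numbers whose product over all primes $\mathfrak p$ is positive.

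Let $\mathfrak p=2$. If some $b_{ii}=1$, fix the other counts and write $Y_i=2Y'$ or $2Y'+1$. Then $U$ is a constant plus $2Y'^2$ plus an odd multiple of $Y'$, so it is uniform modulo $2^j$. Otherwise some $b_{il}=1$ with $i\ne l$, and $U$ is affine in $Y_i$ with a slope that is odd with probability $1/2$. In both cases we have the lower bound $1/2$.

Let $\mathfrak p$ be odd, and let $\rho$ be the rank of $(b_{ij})$ modulo $\mathfrak p$. The non-trivial normalized Gauss sums of $U$ modulo $\mathfrak p$ have modulus at most $\mathfrak p^{-\rho/2}$. The gradient vanishes modulo $\mathfrak p$ with probability at most $\mathfrak p^{-\rho}$. Hensel's lemma gives the lower bound
$$1-\mathfrak p^{1-\rho/2}-\mathfrak p^{1-\rho}.$$
There are at least seven distinct $0$–$1$ rows, and they are determined by $\rho$ coordinates. Hence $\rho\ge3$, and the bound is positive. For all but finitely many primes $\rho\ge7$, so the product is positive. □

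### 3.6. Proof of Theorem 1.5

Let 26 divide $n$, and split the population into 13 equal classes. For $i\le6$, let $f_i$ equal $1$ on class $2i-1$, equal $-1$ on class $2i$, and vanish elsewhere. For $u\ne v$ put
$$a_{uv}=f_1(u)+f_1(v)+\sum_{i=1}^3\big(f_{2i-1}(u)f_{2i}(v)+f_{2i}(u)f_{2i-1}(v)\big).$$
The last sum is $\psi_{uv}$, and $\Psi/n$ has six eigenvalues of modulus $2/13$. Also $g_1=hf_1$ with $h\asymp N$. Thus $(\mathrm R_6)$ holds, $\sigma\asymp N^{3/2}$, and the sequence has type III. With $Y_i=\sum f_i(v)\xi_v$,
$$U=\Big(\sum_v\xi_v-1\Big)Y_1+Y_1Y_2+Y_3Y_4+Y_5Y_6 .$$

By Stirling's formula, each vector of the first twelve class counts within $2\sqrt N$ of its mean in every coordinate has probability at least $cN^{-6}$. Hence $\mathrm P\{Y=y\}\ge cN^{-3}$ for all integer vectors with $\max|y_i|\le\sqrt N$.

The equation $y_3y_4+y_5y_6=0$ has the distinct solutions $(aj,\,bl,\,al,\,-bj)$, where $j,l$ are coprime positive integers and $1\le a,b\le\sqrt N/\max(j,l)$. There are at least $cN\ln N$ of them. Taking $y_1=0$ and any $|y_2|\le\sqrt N$ gives $\mathrm P\{U=0\}\ge cN^{-3/2}\ln N$.

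For the second sequence delete the terms containing $f_1$. Then $U=Y_3Y_4+Y_5Y_6$, condition $(\mathrm R_4)$ holds, and $\sigma\asymp N$. The same count gives $\mathrm P\{U=0\}\ge cN^{-1}\ln N$.

In both examples the proof of Lemma 5.4(a) applies with exponent 2 in place of $5/2$. By (3.8) and (1.5), $\sigma\pi_M$ is then bounded for each fixed $M$. So the conclusion of Theorem 1.2 fails. □

## 4. Separation of the residues

Let $N\to\infty$, fix $M$, and let $\mathcal E$ be sets with $|\mathcal E|=o(n)$. Put
$$\chi=\mathrm e\Big\{W_0(\xi)/M+\sum_{v\in\mathcal E}\theta_v\xi_v\Big\},$$
where $W_0$ has degree at most 2 and integer coefficients, and the $\theta_v$ are real. Both may vary arbitrarily with $N$. Call a sequence
$$\Lambda=\langle\beta,\xi-p\mathbf 1\rangle+\langle\Gamma(\xi-p\mathbf 1),\xi-p\mathbf 1\rangle,$$
with $\Gamma$ symmetric, *flat* if
$$\max_v|\beta_v|\to0,\qquad p\sum_v\beta_v^2=O(1),\qquad p\sum_{v\in\mathcal E}\beta_v^2\to0,\qquad\max_{u,v}|\Gamma_{uv}|=O(1/N).$$
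Flat sequences form a linear space.

**Proposition 4.1.** *Let $\Lambda=\langle\beta,\xi-p\mathbf 1\rangle+sQ/N$ be flat, with $s$ bounded. In design (S) assume that $\sum\beta_v=0$. Then*
$$\mathrm E\chi\,\mathrm e\{\Lambda\}-\mathrm E\chi\cdot\mathrm E\,\mathrm e\{\Lambda^*\}\to0 .$$

We first show that the factor $\chi$ cannot increase the characteristic function of a flat statistic. Hardy's uncertainty principle then turns this inequality into independence.

**Lemma 4.2.** *Every flat $\Lambda$ satisfies $|\mathrm E\chi\,\mathrm e\{\Lambda\}|\le|\mathrm E\,\mathrm e\{\Lambda\}|+o(1)$.*

*Proof.* Put $\rho=\Gamma(z-2p\mathbf 1)$ and $y_i=\partial_i\nabla\Lambda(z/2)=\partial_i\beta+\partial_i\rho$. Let $\mathcal I$ be the set of $i\le n_*$ for which $\partial_i$ involves a unit of $\mathcal E$. On $\mathcal G$ we have $n_*\le4N$. Lemma 5.3 and the uniformity of the list give
$$\mathrm E\,I_{\mathcal G}\sum_{i\le n_*}(\partial_i\rho)^4=O(1/N),\qquad\mathrm E\,I_{\mathcal G}|\mathcal I|=o(N),$$
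$$\mathrm E\,I_{\mathcal G}\sum_{i\in\mathcal I}(\partial_i\beta)^2\ll p\sum_{v\in\mathcal E}\beta_v^2+\frac{|\mathcal E|}n\,p\sum_v\beta_v^2\to0 .$$
With the Cauchy–Schwarz inequality, it follows that $\max_{i\le n_*}|y_i|\to0$ and $\sum_{i\in\mathcal I}y_i^2\to0$ in probability.

Apply (3.2) to $\chi\,\mathrm e\{\Lambda\}$. The vector $\nabla W_0(z/2)$ has entries in $\frac12\mathbb Z$. Thus, for $i\notin\mathcal I$, the $i$th factor is $\cos(\pi j/M+2\pi y_i)$ for some integer $j$. If $|y_i|\le1/(4M)$, its modulus is at most $\cos2\pi y_i$.

Bound the factors with $i\in\mathcal I$ by 1. Since $\prod_{i\in\mathcal I}\cos2\pi y_i\to1$ in probability,
$$|\mathrm E\chi\,\mathrm e\{\Lambda\}|^2\le\mathrm E\prod_{i\le n_*}\cos2\pi y_i+o(1)=|\mathrm E\,\mathrm e\{\Lambda\}|^2+o(1),$$
where the last equality is (3.2) again. □

The next lemma is a standard invariance principle; cf. Rotar' (1979).

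**Lemma 4.3.** *For $\Lambda$ as in Proposition 4.1, $\mathrm E\,\mathrm e\{\Lambda\}-\mathrm E\,\mathrm e\{\Lambda^*\}\to0$.*

*Proof.* In design (S) we use the coupling of Hájek (1960). Take the first $N$ and the first $\tilde N$ units of a random ordering, where $\tilde N$ is an independent $\operatorname{Bin}(n,p)$ variable. The second set is a Bernoulli sample.

Since $\beta$ and the rows of $\Psi$ sum to zero, the centring by $p$ may be dropped from $\Lambda$. By (2.2), the two values of $\Lambda$ differ in mean square by at most
$$C'\,\mathrm E\big[|\tilde N-N|\,(N+\tilde N)\big]/N^2\to0 .$$
We may therefore assume that the $\xi_v$ are independent.

Replace the $\xi_v-p$ by normal variables one at a time. The first two moments agree, and the third absolute moments are $O(p)$. The polynomial is affine in the $v$th variable. Its slope is $\beta_v$ plus a centred sum with fourth moment $O(N^{-2})$. By Taylor's formula the total error is at most $C'p\sum_v(|\beta_v|^3+N^{-3/2})$, which tends to zero. □

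*Proof of Proposition 4.1.* We may pass to subsequences. Let $\kappa_j$ be the eigenvalues of $sq\,g_2/(2n)$, in order of decreasing modulus. Let $e_j$ be corresponding eigenvectors, orthonormal for the uniform law, and put
$$Y_j=(Nq)^{-1/2}\langle e_j,\xi-p\mathbf 1\rangle .$$
The $Y_j^*$ are independent standard normal variables. Since $g_2$ has zero trace,
$$\Lambda^*=\sum_j\big(b_jY_j^*+\kappa_j(Y_j^{*2}-1)\big),\qquad\sum_j(b_j^2+\kappa_j^2)=O(1).$$

Assume that $\kappa_j\to\bar\kappa_j$ for each $j$, and let $\mathcal J=\{j:\bar\kappa_j\ne0\}$. For $j\in\mathcal J$ the eigenvalue equation shows that $\max_v|e_j(v)|$ is bounded. Thus $Y_j$ and $Y_j^2$ are flat. In design (S), $e_j$ is also orthogonal to $\mathbf 1$.

By tightness we may assume that $(\chi,\Lambda,(Y_j)_{j\in\mathcal J})$ converges in law to some $(\tilde\chi,\tilde\Lambda,(\tilde Y_j))$. By Lemma 4.3, $(\Lambda^*,(Y_j^*))$ converges to $(\tilde\Lambda,(\tilde Y_j))$ as well. Put
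$$\tilde Y_0=\tilde\Lambda-\sum_{j\in\mathcal J}\bar\kappa_j(\tilde Y_j^2-1),\tag{4.1}$$
where the series converges in $L^2$.

Every finite linear combination $G$ of $\tilde Y_0$ and the $\tilde Y_j$ is a centred normal variable. Indeed, truncate the series at $j\le l$. The resulting variable is a limit in law of centred quadratic polynomials in normal variables, with bounded variance and with eigenvalues at most $C'|\bar\kappa_{l+1}|+o(1)$ in modulus. By (5.1), at any fixed argument their characteristic functions differ from normal ones by $O(|\bar\kappa_{l+1}|)+o(1)$. Now let $l\to\infty$.

Lemma 4.2 applies to all finite linear combinations of $\Lambda$, $Y_j$ and $Y_j^2$, $j\in\mathcal J$. Passing to the limit, first in $N$ and then in $l$, gives
$$|\mathrm E\tilde\chi\,\mathrm e\{yG\}|\le|\mathrm E\,\mathrm e\{yG\}|\qquad\text{for all real }y .$$
Suppose that $G$ is non-degenerate, with density $\varphi_G$. The function $\mathrm E(\tilde\chi\mid G=w)\,\varphi_G(w)$ is dominated by $\varphi_G$, and its Fourier transform is dominated by that of $\varphi_G$. By Hardy's theorem, stated in Section 5, it is a constant multiple of $\varphi_G$.

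Hence $\mathrm E\tilde\chi\,\mathrm e\{G\}=\mathrm E\tilde\chi\cdot\mathrm E\,\mathrm e\{G\}$ for every such combination $G$. By uniqueness of Fourier transforms, the conditional expectation of $\tilde\chi$ given $\tilde Y_0$ and all the $\tilde Y_j$ is constant. By (4.1), $\tilde\Lambda$ is a function of these variables. Therefore $\mathrm E\tilde\chi\,\mathrm e\{\tilde\Lambda\}=\mathrm E\tilde\chi\cdot\mathrm E\,\mathrm e\{\tilde\Lambda\}$, as required. □

## 5. Auxiliary results

**Lemma 5.1.** *For all real $t$, $\theta$ and $y_0$,*
$$N^{-1/2}\sum_{y\in\mathbb Z}\exp\{-c(y-y_0)^2/N-cN\|ty+\theta\|^2\}\ll1/H(t).$$

*Proof.* The planar lattice $\{(y,N(ty-j)):y,j\in\mathbb Z\}$ has determinant $N$. The length $\lambda$ of its shortest non-zero vector satisfies $H(t)\le\lambda\le\sqrt{2N}$. Its points lie on lines parallel to that vector, at mutual distance $N/\lambda\ge\sqrt{N/2}$. A square of side $\sqrt N$ therefore contains $\ll\sqrt N/H(t)$ lattice points.

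The sum is at most $\sum_w\exp\{-c|w-w_0|^2/N\}$, taken over the lattice, with $w_0=(y_0,-N\theta)$. Tiling the plane by such squares completes the proof. □

**Lemma 5.2.** *For every $b\in\mathbb R^n$,*
$$\mathrm P\Big\{\sum_{i\le m}\|\partial_ib\|^2<cD[b]\Big\}\le2\exp\{-cD[b]\}.$$

*Proof.* In design (B) the sum has mean $mD[b]/N$, and Chatterjee's inequality below applies directly.

In design (S) condition on $V_1,V_3,\dots,V_{2m-1}$, and call this set $O$. Put $\omega(u,v)=\|b(u)-b(v)\|^2$, and let $\bar\omega$ be its average over $u\in O$, $v\notin O$. Since $\omega(u,u')\le2\omega(u,v)+2\omega(u',v)$, its averages over pairs inside $O$ and over pairs outside $O$ are at most $4\bar\omega$. Hence $D[b]\le4N\bar\omega$. The conditional mean of the sum is $m\bar\omega\ge mD[b]/(4N)$, and the same inequality applies conditionally. □

**Lemma 5.3.** *Let $\Gamma$ be a matrix with entries in $[-1,1]$, and put $\rho=\Gamma(z-2p\mathbf 1)$. For every $i\le n$ and every positive integer $j$,*
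$$\mathrm E\,I_{\mathcal G}I\{i\le n_1\}\,\rho(V_i)^{2j}\le C(j)N^j .$$

*Proof.* Condition on $(n_0,n_1,n_2)$ and on $V_i=v$. Let $\bar\Gamma_v$ be the mean of $\Gamma_{vu}$ over $u\ne v$. Up to $O(1)$, $(\Gamma z)_v$ is the sum of two totals of samples drawn without replacement from these numbers. The sample sizes are $n_1+n_2-1$ and $n_2$, and both are at most $4N$. By Hoeffding's (1963) inequality, their central moments of order $2j$ are $O(N^j)$.

The conditional mean of $\rho(v)$ is $(n_1+2n_2-2N)\bar\Gamma_v+O(1)$. Finally, $n_1+2n_2-2N$ vanishes in design (S). In design (B) it is a centred $\operatorname{Bin}(2n,p)$ variable, whose moment of order $2j$ is $O(N^j)$. □

**Lemma 5.4.** *Under the assumptions of Theorem 1.2 the following hold for large $N$.*

*(a) For type I, $|\mathrm E\,\mathrm e\{yR^*/N\}|\ll|y|^{-5/2}$. For type III, $|\hat f(y/N\mid x)|\ll|y|^{-5/2}$ for all $x$.*

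*(b) For type III and bounded $s$, $|\mathrm E\,\mathrm e\{sR^*/N+yL^*/\sigma_*\}|\le C'\exp\{-c'y^2\}$.*

*(c) For type III, bounded $x$ and fixed $T$, we have $hf(\cdot\mid x)\ge c'$ on some interval of length $Th$.*

*Proof.* Up to an additive constant, a quadratic polynomial in normal variables can be written as $W=\sum(b_jG_j+\kappa_j(G_j^2-1))$, with independent standard normal $G_j$. Then
$$\mathrm Ee^{\mathrm iyW}=\prod_j(1-2\mathrm iy\kappa_j)^{-1/2}\exp\Big\{-\mathrm iy\kappa_j-\frac{y^2b_j^2}{2(1-2\mathrm iy\kappa_j)}\Big\}.\tag{5.1}$$
Its modulus is at most $\prod(1+4y^2\kappa_j^2)^{-1/4}$. By (2.1), this is $\ll(y^2\tau_5)^{-5/4}$, where $\tau_5$ refers to the matrix of the quadratic part.

For $R^*/N$ this matrix is $q\,g_2/(2n)$. Conditioning on $L^*$ compresses it to a hyperplane, which changes it by a matrix of rank at most 2. So $\tau_5$ of the compression is at least $\tau_7$ of the original matrix. Lemma 2.1(b) now gives (a).

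For fixed $N$ and $x$, the first two derivatives of (5.1) are integrable as well. Thus $f(w\mid x)$ is continuous and $O(w^{-2})$, which justifies the use of Poisson's formula in Section 3.3.

In (b) the $\kappa_j$ are bounded, and $(\sum b_j^2)^{1/2}\ge|y|-C'$ by (1.3). The exponential factor in (5.1) gives the bound.

For (c), write the conditional version of $R^*/h$ in the form above. The sum $\sum(b_j^2+\kappa_j^2)$ is bounded, and bounded away from zero. It suffices to treat two kinds of subsequence.

Suppose first that $\max_j(b_j^2+\kappa_j^2)\to0$. Along a further subsequence $W$ converges to a non-degenerate normal law. By (a), the densities converge uniformly, and (c) follows.

Suppose instead that some summand has $b_j^2+\kappa_j^2\ge c'$. The sum of the others lies in a fixed interval $[-T',T']$ with probability at least $1/2$. As $G_j$ ranges over a sufficiently large fixed interval, the chosen summand has bounded derivative and covers an interval of length $T+2T'$. Its density there is bounded below. Convolution gives (c). □

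Finally, we state the two theorems quoted above.

**Theorem (Chatterjee 2007, Proposition 1.1).** *Let $X=\sum_ix_{i\pi(i)}$, where $(x_{ij})$ is a square array with entries in $[0,1]$ and $\pi$ is a uniformly random permutation. Then, for $t\ge0$,*
$$\mathrm P\{|X-\mathrm EX|\ge t\}\le2\exp\{-t^2/(4\mathrm EX+2t)\}.$$

**Theorem (Hardy 1933).** *Let $a>0$. Suppose that a measurable function $g$ satisfies $|g(w)|\le C'e^{-\pi aw^2}$ and $|\int\mathrm e\{yw\}g(w)\,\mathrm dw|\le C'e^{-\pi y^2/a}$ for all real $w$ and $y$. Then $g(w)$ is almost everywhere a constant multiple of $e^{-\pi aw^2}$.*
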